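\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ExpertTest}{\textbf{ExpertTest}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsnL}{\varepsilon^*_{n,L}}

\title{A Short Proof of Validity for Audits of Human Expertise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert may know things that the recorded features do not reveal. The \ExpertTest{} of \citet{alur} looks for such knowledge by swapping the expert's predictions between similar cases. Its main guarantee bounds the type I error caused by pairing cases that are not identical.

We give a short, self-contained proof of this guarantee, with the same constants and under the same assumptions. The original comparison of auxiliary datasets, by total variation distance and coupling, is replaced with one termwise inequality between finite sums. The accompanying asymptotic guarantee follows from a single use of the pigeonhole principle.

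We also settle an ambiguity about ties. The guarantee holds when tied losses are put in a uniformly random order, as the original proof requires. It can fail when each tie is decided by its own independent coin.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Before a prediction task is handed to an algorithm, it is useful to know whether the people who now perform it rely on information that the algorithm would lack. \citet{alur} treat this as a problem of conditional independence testing. Their procedure matches cases with similar features, randomly exchanges the expert's predictions within each pair, and checks whether the exchanges make the predictions worse.

Matched cases are rarely identical. Even for an expert with no private information, the two ways of assigning a pair's predictions then need not be equally likely. The main theorem of \citet{alur} says that if each of $L$ pairs departs from a fair coin by at most $\eps$, then the type I error grows by at most $1-(1-\eps)^L$. This note concerns the following question:

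\begin{center}
\emph{How little is needed to prove that inexact matching costs at most $1-(1-\eps)^L$?}
\end{center}

\noindent\textbf{An illustration: one biased pair.}
Suppose the two orders of a pair have probabilities $0.6$ and $0.4$, while the test is calibrated for $0.5$ and $0.5$. Give each order the smaller of its two probabilities, so that the weights are $0.5$ and $0.4$. On each order the test either rejects or accepts. The weight on which it rejects is at most the nominal level, and the weight on which it accepts is at most the true acceptance probability. These two numbers therefore sum to at least $0.9$, so the excess error is at most $0.1$. With $L$ pairs the weights multiply, and their total is $0.9^L$.

\smallskip
\noindent\textbf{Contributions.}
We turn this calculation into a complete proof of the validity theorem (Theorem~\ref{thm:main}). The original proof, the only one we know of, first treats exact matches. It then introduces two auxiliary datasets, compares two joint laws of $K+1$ datasets in total variation, reduces that distance to one between marginals, and bounds the latter by a separate coupling lemma. We keep two of its ingredients: the conditional law of the pair orders and the uniformity of a rank. The remaining steps become the single display~\eqref{eq:key}.

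For asymptotic validity (Theorem~\ref{thm:asym}), the original argument uses three further lemmas, which bound an optimal matching and compare the greedy matching with it. We apply the pigeonhole principle directly to the cases that are still unmatched. No optimal matching is needed, and the resulting bound is explicit.

The tools are classical. The inequality in~\eqref{eq:key} combines the bound of \citet{lecam} on the sum of two testing errors with a product of coordinatewise minima. Our contribution is the shorter route to the theorem, and we claim no new inequality for product measures. Appendix~\ref{app:related} gives further attributions.

\smallskip
\noindent\textbf{Organization.}
Sections~\ref{sec:setup} and~\ref{sec:test} recall the problem and the test. Section~\ref{sec:results} states the two theorems, Section~\ref{sec:ties} examines ties, and Section~\ref{sec:discussion} discusses limitations. The proofs are in Appendices~\ref{app:main}--\ref{app:ties} and rely on none of the cited results.

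\section{Setup and question of interest}
\label{sec:setup}

The data are $n$ independent copies $(x_i,y_i,\hat y_i)$ of a triple $(X,Y,\hat Y)$. Here $X\in\mathcal X\subseteq\mathbb R^d$ holds the recorded features, $Y\in\mathbb R$ is the outcome, and $\hat Y\in\mathbb R$ is the expert's prediction. The null hypothesis says that the prediction carries no information about the outcome beyond the features:
\begin{equation}
H_0:\quad Y\indep\hat Y\mid X.
\end{equation}
Following \citet{alur}, we assume that $\hat Y$ has a conditional density $Q(\cdot\mid x)$ given $X=x$. The reference measure $\mu$ may be any $\sigma$-finite measure, so both discrete and continuous predictions are covered.

\smallskip
\noindent\textbf{Goal.} Bound the probability that the test below rejects when $H_0$ holds.

\section{\ExpertTest: swapping predictions within pairs}
\label{sec:test}

Fix a level $\alpha\in(0,1)$, integers $K\ge1$ and $1\le L\le n/2$, a metric $m$ on $\mathcal X$, and a measurable real-valued loss $F$ on datasets.

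\smallskip
\noindent\textbf{Constructing the datasets.}
For $\ell=1,\dots,L$, match the two unmatched cases $i_\ell,j_\ell$ whose features are closest under $m$. Equal distances are resolved by any rule that does not look at the predictions. Let $D_0$ be the observed dataset; it does not matter whether unmatched cases are kept. Generate $D_1,\dots,D_K$ independently from $D_0$, each time using $L$ fair coins to decide which pairs exchange their predictions.

\smallskip
\noindent\textbf{Ranking the losses.}
Sort $F(D_0),\dots,F(D_K)$, putting tied values in a uniformly random order. Concretely, draw independent uniform labels $V_0,\dots,V_K\in[0,1]$ and set
\begin{equation}
\tau_K=\frac1K\,\#\bigl\{1\le k\le K:\ (F(D_k),V_k)<(F(D_0),V_0)\bigr\},
\end{equation}
where the comparison is lexicographic. The test rejects $H_0$ when $\tau_K\le\alpha$.

\section{Results}
\label{sec:results}

The odds ratio and the bias of pair $\ell$ are
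\begin{equation}
r_\ell=\frac{Q(\hat y_{i_\ell}\mid x_{i_\ell})\,Q(\hat y_{j_\ell}\mid x_{j_\ell})}
{Q(\hat y_{j_\ell}\mid x_{i_\ell})\,Q(\hat y_{i_\ell}\mid x_{j_\ell})},
\qquad
\eps_\ell=\Bigl|\frac1{1+r_\ell}-\frac12\Bigr|.
\end{equation}
The numerator is almost surely positive, and we set $r_\ell=\infty$ if the denominator vanishes. Write
\[
\epsnL=\max_{\ell\le L}\eps_\ell,
\qquad
\beta=\frac{\lfloor\alpha K\rfloor+1}{K+1}\le\alpha+\frac1{K+1}.
\]

Because $\epsnL$ depends on the data, the guarantee is a conditional one. We condition on the same information as the original proof, namely everything except the order of the predictions within each pair. Formally, let $\G$ be generated by all features and outcomes, the matching, the unmatched predictions, and the sorted predictions $a_\ell\le b_\ell$ of each pair. A swap replaces $r_\ell$ by $1/r_\ell$ and leaves $\eps_\ell$ unchanged, so $\G$ determines $\eps_\ell$.

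\begin{theorem}[Validity; Theorem 1 of \citealp{alur}]
\label{thm:main}
Under $H_0$, almost surely,
\begin{equation}
\label{eq:main}
\Prob(\tau_K\le\alpha\mid\G)
\;\le\;\beta+1-\prod_{\ell=1}^L(1-\eps_\ell)
\;\le\;\alpha+\bigl(1-(1-\epsnL)^L\bigr)+\frac1{K+1}.
\end{equation}
\end{theorem}

The right-hand side is the original bound. Taking expectations gives an unconditional guarantee, and in particular $\epsnL$ may be replaced by any deterministic upper bound in $[0,1/2]$.

\medskip
\noindent\textbf{Generative model.}
Now let $\mathcal X=[0,1]^d$ with the Euclidean metric, and suppose that for some $C>0$,
\begin{equation}
\label{eq:smooth}
Q(\hat y\mid x)\le\bigl(1+C\|x-x'\|_2\bigr)\,Q(\hat y\mid x')
\qquad\text{for all }\hat y,x,x'.
\end{equation}

\begin{theorem}[Asymptotic validity; explicit form of Theorem 2 of \citealp{alur}]
\label{thm:asym}
Under $H_0$ and~\eqref{eq:smooth},
\begin{equation}
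\Prob(\tau_K\le\alpha)\le\alpha+\frac1{K+1}+\frac{C\sqrt d\,L}{2\lfloor(n-2L+1)^{1/d}\rfloor}.
\end{equation}
In particular, $\Prob(\tau_K\le\alpha)\le\alpha+o(1)$ when $n,K\to\infty$ and $L=o(n^{1/d})$.
\end{theorem}

The range $L=o(n^{1/d})$ is the one obtained in the original proof. We prove the two theorems in Appendices~\ref{app:main} and~\ref{app:asym}.

\section{A case study: breaking ties}
\label{sec:ties}

\citet{alur} describe the treatment of ties in two ways. They first order tied losses uniformly at random, which makes the rank of an exchangeable observation exactly uniform. Their proof uses this uniformity, and it is the rule we adopted in Section~\ref{sec:test}. When defining their indicator, however, they decide each tie with $F(D_0)$ by an independent fair coin. Let $\tau'_K$ be the statistic obtained from that second rule.

Both rules count any single tie with probability $1/2$, but their joint laws differ. The difference matters even for continuous data, because a resampled dataset can equal the observed one.

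\begin{proposition}[Independent coins]
\label{prop:ties}
\leavevmode
\begin{enumerate}
\item[(a)] Take $n=8$, $L=4$, $K=1000$, $\alpha=0.05$ and squared loss. There is a null distribution with $\epsnL=0$ for which
$\Prob(\tau'_K\le\alpha)>0.057>\alpha+\frac1{K+1}$.
\item[(b)] Under $H_0$ we always have
$\Prob(\tau'_K\le\alpha\mid\G)\le2\beta+1-\prod_\ell(1-\eps_\ell)$,
and the constant $2$ cannot be lowered.
\end{enumerate}
\end{proposition}

Thus~\eqref{eq:main} is false for $\tau'_K$, and the uniform ordering is the reading under which the original theorem is correct. The proof is in Appendix~\ref{app:ties}, and neither theorem depends on it.

The clinical finding of \citet{alur} is unaffected. For $L=1000$, their Table~2 reports $42$ swaps that raise the loss and $2$ that lower it, all by the same amount. A resample therefore ties or beats the observed loss with probability $\Prob(\mathrm{Bin}(44,1/2)\le2)=991/2^{44}<10^{-10}$.

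\section{Discussion and limitations}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses nothing about the loss, and it uses only one property of the matching: that it is chosen without looking at the predictions. It therefore applies unchanged to other matching rules, including rules that use the outcomes.

We have aimed at the original guarantee and have not sought the best rate. The biases $\eps_\ell$ depend on the unknown density $Q$, so a numerical bound still requires exact matches or an assumption such as~\eqref{eq:smooth}. When $Y\mid X$ is also smooth, the analysis of \citet{chen} gives better rates for closely related tests.

\appendix

\section{Additional related work}
\label{app:related}

\noindent\textbf{Approximate permutation tests.}
The total variation argument of \citet{alur} is modeled on that of \citet{berrett}. \citet{kim} and \citet{chen} also use total variation to analyze permutations within bins. Their bounds involve distances between conditional distributions, whereas~\eqref{eq:main} involves the realized odds ratios. \citet{hore} obtain finite-sample validity for pair swaps under a monotonicity assumption. Treating matched pairs as biased coins is standard in sensitivity analysis \citep{rosenbaum}.

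\smallskip
\noindent\textbf{Product measures.}
The product of minima in~\eqref{eq:key} is the probability that a coordinatewise optimal coupling produces the same given vector on both sides; see \citet{feng}, and \citet{kontorovich} for the corresponding total variation inequality. It is thus the quantity that underlies the original coupling lemma. We compare it directly with the test's rejection and acceptance probabilities, so neither the coupling nor the distance has to be introduced.

\smallskip
\noindent\textbf{Ranks and ties.}
Rank arguments for random permutations are classical \citep[see][]{hemerik}, as is breaking ties with uniform labels \citep[see][]{saad}. The statistic $\tau'_K$ is a Monte Carlo version of the mid-$p$-value of \citet{lancaster}. Mid-$p$-values are known to be valid only up to a factor of two \citep[see][]{rubin}, and Proposition~\ref{prop:ties} is an instance of that phenomenon.

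\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent\textbf{The law of the orders.}
Fix the features, the outcomes and the matching. Under $H_0$ the predictions are then independent, and $\hat y_i$ has density $Q(\cdot\mid x_i)$. Let $S_\ell=0$ if $(\hat y_{i_\ell},\hat y_{j_\ell})=(a_\ell,b_\ell)$ and $S_\ell=1$ if it equals $(b_\ell,a_\ell)$; when $a_\ell=b_\ell$, choose $S_\ell$ by a fair coin. With respect to the swap-invariant measure $\mu\otimes\mu$, the two orders have densities
\[
Q(a_\ell\mid x_{i_\ell})\,Q(b_\ell\mid x_{j_\ell})
\qquad\text{and}\qquad
Q(b_\ell\mid x_{i_\ell})\,Q(a_\ell\mid x_{j_\ell}).
\]
Hence, given $\G$, the bits $S_\ell$ are independent, with probabilities $p_\ell(0),p_\ell(1)$ proportional to these two numbers. Their ratio is $r_\ell$ or $1/r_\ell$, so
\begin{equation}
\label{eq:law}
\{p_\ell(0),p_\ell(1)\}=\{\tfrac12-\eps_\ell,\ \tfrac12+\eps_\ell\}.
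\end{equation}

\noindent\textbf{The average rejection probability.}
From now on fix $\G$. Each $s\in\{0,1\}^L$ specifies a dataset. Let $\varphi(s)$ be the probability that the test rejects on this input. Whatever the input, the $K$ resampled order vectors are independent and uniform. If the input is uniform too, then the $K+1$ pairs $(F(D_k),V_k)$ are i.i.d.\ and almost surely distinct, so $K\tau_K$ is uniform on $\{0,\dots,K\}$. That is,
\begin{equation}
\label{eq:avg}
\sum_{s}2^{-L}\varphi(s)=\beta.
\end{equation}

\noindent\textbf{Adding rejection to acceptance.}
By~\eqref{eq:law} and~\eqref{eq:avg},
\begin{equation}
\label{eq:key}
\begin{aligned}
\beta+\Prob(\tau_K>\alpha\mid\G)
&=\sum_s\Bigl[\varphi(s)\prod_\ell\tfrac12+\bigl(1-\varphi(s)\bigr)\prod_\ell p_\ell(s_\ell)\Bigr]\\
&\ge\sum_s\prod_\ell\min\{\tfrac12,\,p_\ell(s_\ell)\}
\;=\;\prod_\ell\bigl(\tfrac12+\tfrac12-\eps_\ell\bigr).
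\end{aligned}
\end{equation}
The inequality holds term by term, since each bracket is a weighted average of two products and both are at least the product of minima. The last equality is the distributive law. Rearranging gives the first inequality in~\eqref{eq:main}. The second follows from $\eps_\ell\le\epsnL$ and $\beta\le\alpha+1/(K+1)$. \qed

\section{Proof of Theorem~\ref{thm:asym}}
\label{app:asym}

Let $g=\lfloor(n-2L+1)^{1/d}\rfloor\ge1$, and partition $[0,1]^d$ into $g^d$ cubes of side $1/g$. Whenever a pair is about to be chosen, at least $n-2L+2>g^d$ cases are unmatched, so two of them lie in the same cube. The chosen pair is the closest one, so its distance is at most $\sqrt d/g$.

Put $t=1+C\sqrt d/g$. Two applications of~\eqref{eq:smooth} give $t^{-2}\le r_\ell\le t^2$, and therefore
\[
\eps_\ell=\frac{|r_\ell-1|}{2(r_\ell+1)}
\le\frac{t^2-1}{2(t^2+1)}
\le\frac{t-1}{2}
=\frac{C\sqrt d}{2g}.
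\]
Insert this in Theorem~\ref{thm:main}, use $1-(1-\eps)^L\le L\eps$, and take expectations. Finally, if $L=o(n^{1/d})$, then $g\sim n^{1/d}$ and $L/g\to0$. \qed

\section{Omitted details from Section~\ref{sec:ties}}
\label{app:ties}

\noindent\textbf{Proof of Proposition~\ref{prop:ties}(a).}
Let $X$ be constant, let $Y$ and $\hat Y$ be independent standard normal variables, and take $n=2L$. Then $H_0$ holds and every $\eps_\ell$ is zero. Swapping pair $\ell$ changes the total squared loss by $2(y_{i_\ell}-y_{j_\ell})(\hat y_{i_\ell}-\hat y_{j_\ell})$, which is almost surely nonzero. Exactly one order vector therefore minimizes the loss, and it is the observed one with probability $2^{-L}$.

On that event no resample has a smaller loss. Each resample ties with probability $2^{-L}$, and half of the ties are counted, independently. Hence $K\tau'_K\sim\mathrm{Bin}(K,2^{-L-1})$ on this event. For $L=4$ and $K=1000$, Chebyshev's inequality gives
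\[
\Prob(\tau'_K\le0.05)\ge\frac1{16}\Bigl(1-\frac{31/1024}{1000\,(0.05-1/32)^2}\Bigr)>0.057.
\]
The bound in~\eqref{eq:main} equals $0.05+1/1001<0.051$. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:ties}(b).}
Realize the independent coins by counting a tie with $D_k$ exactly when $V_k<1/2$. Then $\tau'_K$ does not involve $V_0$. When $V_0<1/2$, every tie counted by $\tau_K$ is also counted by $\tau'_K$, so $\tau_K\le\tau'_K$. The rejection probability $\varphi'$ of the second rule therefore satisfies $\varphi'(s)/2\le\varphi(s)$ for every $s$. By~\eqref{eq:avg} its average is at most $2\beta$, and applying~\eqref{eq:key} to $\varphi'$ gives the bound.

For sharpness, use the example in part (a) with a fixed $\alpha>2^{-L-1}$ and let $K\to\infty$. Then $\beta\to\alpha$, while the law of large numbers gives $\liminf_K\Prob(\tau'_K\le\alpha)\ge2^{-L}$. The ratio $2^{-L}/\alpha$ tends to $2$ as $\alpha\downarrow2^{-L-1}$. \qed

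\end{document}
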